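# On Learning Disjoint and Satisfy-j DNF with DNF Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DNF formula is *satisfy-$j$* if no assignment satisfies more than $j$ of its terms, and *disjoint* if $j=1$. We give a deterministic algorithm that exactly learns $s$-term satisfy-$j$ formulas over $n$ variables in time $n^{O(j^2\log^3 s)}$, with no restriction on how often a variable occurs. All of its hypotheses are DNF formulas, and all of its membership queries lie within distance $O(j\log^2 s)$ of a counterexample. Polynomial-size disjoint DNF is therefore learnable as DNF in quasi-polynomial time. The earlier bounds with DNF hypotheses, and the earlier bounds with such local queries, were exponential in a power of $n$.

For read-$k$ satisfy-$j$ formulas we reduce the time to $\mathrm{poly}(n)\cdot 2^{O(j^2\log^4 (kj))}$ using randomization. For constant $j$ this is polynomial up to $k=2^{O(\log^{1/4}n)}$, where Aizenstein et al. reached $k=O(\log n/\log\log n)$.

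**Keywords:** disjoint DNF, exact learning, proper learning, local membership queries, decision trees.

## 1 Introduction

One reason for the interest in learning DNF, going back to Valiant [Val84], is that a DNF formula is a list of rules that can be read and checked one at a time. A learner keeps this advantage only if it returns a DNF formula. For general DNF targets, the known algorithms that do so take time exponential in a power of the number of variables, or in the number of terms. For decision trees, quasi-polynomial time has been known to suffice since the work of Ehrenfeucht and Haussler [EH89].

Disjoint DNF formulas lie between these two classes. They retain one feature of a decision tree, namely that at most one rule applies to each example. Satisfy-$j$ formulas allow $j$ rules to apply.

Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth [ABK+98] learned satisfy-$j$ formulas with DNF hypotheses in polynomial time, provided that each variable occurs at most $k$ times and $kj=O(\log n/\log\log n)$. They left open the learnability of disjoint DNF without a read restriction. They also showed why the methods for trees do not apply: a read-twice disjoint formula may require CNF size, and hence tree size, $2^{\Omega(\sqrt n)}$.

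Disjoint DNF was later learned in polynomial time by multiplicity automata [BCV96, BBB+00]. That method returns a product of matrices and does not recover terms. With DNF hypotheses, which is the model of [ABK+98], we know of no published bound for disjoint DNF better than those for general DNF.

Our main result (Theorem 11) is that $s$-term satisfy-$j$ DNF is learnable in this model in deterministic time
$$n^{O(j^2\log^3 s)}.$$
This is quasi-polynomial for polynomial-size disjoint DNF, and remains so for polylogarithmic $j$. The algorithm queries only points within distance $O(j\log^2 s)$ of examples it has been shown. Under that restriction the bound appears to be new even if arbitrary hypotheses are allowed. As an application (Theorem 15), we learn read-$k$ satisfy-$j$ formulas in time polynomial in $n$ and quasi-polynomial in $k$. The dependence on $k$ in [ABK+98] is exponential.

Algorithms for trees make progress by branching on a variable that occurs in many terms. A disjoint formula need not have such a variable. We show that in its absence another kind of progress is available near every positive example. Whichever bits an adversary fixes along the way, $O(j\log^2 s)$ well-chosen flips lead either to a negative example or to a subcube on which the formula is half as large. A membership query recognizes the first outcome, and a recursive call handles the second. The right flips are found by trial and error.

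We work in Angluin's model [Ang88]. A *membership query* returns the value of the target $F$ on an assignment of the learner's choice. An *equivalence query* presents a DNF formula $H$. It is answered either by confirming that $H\equiv F$, or by a *counterexample* $y$ with $H(y)\ne F(y)$, which is *positive* if $F(y)=1$ and *negative* otherwise. The learner knows the bounds $s$ and $j$, and $k$ where relevant. As in [ABK+98], hypotheses need not themselves be satisfy-$j$, and their size is limited only by the running time. We do not claim that our exponents are optimal.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves two structural lemmas, and Section 5 turns them into an algorithm. Section 6 treats read-$k$ formulas.

## 2 Related results

**DNF hypotheses.** General $s$-term DNF can be learned as DNF in time $n^{O(\sqrt{n\log s})}$ [ABF+08, HKSS12], and with membership queries in time $\mathrm{poly}(n,2^s)$ [BR95]. Polynomial time is impossible unless $\mathrm{NP}=\mathrm{RP}$, even with membership queries [Fel09]. Alman, Nadimpalli, Patel and Servedio obtained quasi-polynomial time, in the PAC model with membership queries, when all terms have the same length [ANPS25a]. That class is incomparable with ours. Their $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt s)}$ algorithm for general DNF [ANPS25b] uses threshold functions as hypotheses.

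**Decision trees.** Trees of size $s$ can be learned as trees in time $n^{O(\log s)}$, from random examples [EH89] or from equivalence queries [Sim95]. The method extends to functions with both a small DNF and a small CNF, because these have trees of quasi-polynomial size [EH89]. Bshouty [Bsh95] learns such functions in polynomial time with depth-three hypotheses. The CNF lower bound of [ABK+98] places disjoint DNF outside all of these results.

**Disjoint DNF.** Multiplicity automata learn satisfy-$j$ DNF in time $\mathrm{poly}(n,s^j)$ [BCV96, BBB+00]. This is faster than our algorithm, but the hypotheses are automata. The membership queries join a prefix of one string to a suffix of another, and so may be far from every example.

**Local queries.** Membership queries confined to the vicinity of the examples were introduced in [AFK13]. For general DNF under arbitrary distributions, even queries of radius $n^{0.99}$ do not help [BDS20], and the bounds known without queries are exponential in a power of $n$ (see [KS04]). Radius one suffices when every two terms conflict on at least two variables [BDS20]. In a disjoint formula two terms may conflict on just one, so that a flip moves an example from one term to another without changing its label.

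## 3 Preliminaries

Throughout, $F$ is a satisfy-$j$ DNF over $x_1,\dots,x_n$ with at most $s$ terms, none of them contradictory, and $n,s\ge2$. Terms are distinguished by their positions in $F$, so repetitions are allowed. Logarithms are to base 2. We fix
$$\eta=\frac1{8j\log s},\qquad m=\lceil 8j\log^2 s\rceil,\qquad \gamma=\frac1{4m}.$$
Note that $(1-\eta)^{-m}\ge e^{\log s}>s$.

Two terms *conflict* if one contains a literal and the other its negation. Terms that pairwise do not conflict can be satisfied together. Hence among any $j+1$ terms of $F$, some two conflict.

A *subcube* $Q$ is identified with a consistent conjunction of literals. The variables that it does not fix are *free*. A term is *alive* in $Q$ if some point of $Q$ satisfies it, and its *length in $Q$* is the number of its literals on free variables. For an assignment $a$, not necessarily in $Q$, we write $a|_Q$ for the point of $Q$ that agrees with $a$ on the free variables.

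We use the Motzkin–Straus theorem [MS65] in the following form. If a graph has no independent set of size $j+1$, then two independent samples from any distribution on its vertices are equal or adjacent with probability at least $1/j$.

## 4 Properties of satisfy-j DNF formulas

We need a measure of how much of $F$ remains in a subcube. For disjoint formulas the number of alive terms would do. For larger $j$ we count their intersections too.

**Definition 1** *A* group *is a set of terms of $F$, possibly empty, that can be satisfied together. It* contains *a literal or variable if one of its terms does. It is* alive *in $Q$ if some point of $Q$ satisfies all of its terms.*

- *$\mathrm{size}(Q)$ is $0$ if $Q$ is contained in a term of $F$. Otherwise it is the number of groups alive in $Q$.*
- *$\mathrm{read}(Q)$ is the largest number of alive groups containing any one free variable. It is $0$ if no variable is free.*

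Neither quantity increases when we pass to a smaller subcube. A group has at most $j$ terms, so $\mathrm{size}(Q)\le(s+1)^j$. If $\mathrm{size}(Q)<2$, then $Q$ lies inside a term or only the empty group is alive. In both cases $F$ is constant on $Q$.

The first lemma says that a formula with a short term and no frequent variable is small.

**Lemma 2** *If some term alive in $Q$ has length less than $m$ in $Q$, then $\mathrm{size}(Q)\le m\cdot \mathrm{read}(Q)$.*

**Proof:** Let $t$ be the term. If its length is $0$ then $\mathrm{size}(Q)=0$, so assume that $t$ contains a free variable $x_i$. At most $(m-1)\,\mathrm{read}(Q)$ alive groups contain a free variable of $t$.

Let $K$ be any other alive group. Then $t\notin K$. Moreover $K\cup\{t\}$ is an alive group, because $K$ and $t$ constrain different free variables. The map $K\mapsto K\cup\{t\}$ is injective and all of its images contain $x_i$. So there are at most $\mathrm{read}(Q)$ such groups $K$. ■

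We next show how to reach a short term. Fix an assignment $a$. To *freeze* a free variable is to fix it to its value in $a$, and to *flip* it is to fix it to the other value. We write $Q[V]$ for the result of freezing a set $V$ of free variables of $Q$. Freezing does not move the point $a|_Q$, and a flip changes one of its bits.

**Definition 3** *For a term $t$ alive in $Q$, let $d_Q(t)$ be the number of literals of $t$ that are false at $a|_Q$. Put*
$$\Phi(Q)=\sum_{t\text{ alive in }Q}2^{-d_Q(t)},\qquad \Psi(Q)=\min_V\ (1-\eta)^{-|V|}\,\Phi(Q[V]),$$
*where $V$ ranges over all sets of free variables of $Q$.*

Thus $\Phi$ is a weighted count of the terms near $a|_Q$. A flip removes some of these terms but brings others closer. The minimum in $\Psi$ sets aside, at a price, the variables whose flips would bring too many closer. Both quantities appear only in the analysis.

**Property 4**

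1. *$\Psi(Q)\le s$.*
2. *If $F(a|_Q)=1$, then $\Phi(Q[V])\ge1$ for every $V$, and so $\Psi(Q)\ge1$.*
3. *Freezing does not increase $\Psi$.*

**Proof:** For (1), take $V=\emptyset$. For (2), a term satisfied by $a|_Q$ contributes $1$ to every $\Phi(Q[V])$. For (3), freezing only deletes summands of $\Phi$. So if $V$ attains the minimum for $Q$, then $V\setminus Z$ gives a value at most $\Psi(Q)$ for $Q[Z]$. ■

The next lemma is the main structural fact. It uses no bound on the number of occurrences of a variable.

**Lemma 5** *Suppose that $F(a|_Q)=1$. Then at least one of the following holds.*

*(A) Some term alive in $Q$ has length less than $m$ in $Q$.*

*(B) Flipping some free variable gives a subcube $Q'$ with $\Psi(Q')\le(1-\eta)\Psi(Q)$.*

**Proof:** Let $V$ attain the minimum defining $\Psi(Q)$, and let $R=Q[V]$. By Property 4,
$$(1-\eta)^{-|V|}\le\Psi(Q)\le s,$$
so $|V|<m$.

Consider the distribution $\pi(t)=2^{-d_R(t)}/\Phi(R)$ on the terms alive in $R$. For each variable $x_i$ free in $R$, let $p_i$ be the probability that a term drawn from $\pi$ contains the literal of $x_i$ that is true at $a$. Let $q_i$ be the probability that it contains the opposite literal.

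Freezing $x_i$ multiplies $\Phi(R)$ by $1-q_i$. Since $V$ is a minimizer, $(1-\eta)^{-1}(1-q_i)\ge1$. Therefore
$$q_i\le\eta\quad\text{for every } i. \tag{1}$$

Flipping $x_i$ deletes the terms counted by $p_i$ and doubles the weights of those counted by $q_i$. It therefore multiplies $\Phi(R)$ by $1-p_i+q_i$. Suppose that $p_i\ge2\eta$ for some $i$, and let $Q'$ be $Q$ with $x_i$ flipped. Using the same set $V$ and (1), we get
$$\Psi(Q')\le(1-\eta)^{-|V|}(1-p_i+q_i)\,\Phi(R)\le(1-\eta)\Psi(Q),$$
which is (B). We may thus assume that
$$p_i<2\eta\quad\text{for every } i. \tag{2}$$

The entropy of $\pi$ equals $\mathbf E[d_R(t)]+\log\Phi(R)$, and it is at most $\log s$. Since $\Phi(R)\ge1$,
$$\sum_i q_i=\mathbf E[d_R(t)]\le\log s .$$
Draw $t$ and $t'$ independently from $\pi$. Both are alive in $R$, so they can conflict only on a variable free in $R$. By (2),
$$\Pr[t,t'\text{ conflict}]\le2\sum_i p_iq_i\le4\eta\log s=\frac1{2j}.$$

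Among any $j+1$ terms some two conflict. By the Motzkin–Straus theorem, $t$ and $t'$ are equal or conflict with probability at least $1/j$. So they are equal with probability at least $1/(2j)$, and some term $t$ has $\pi(t)\ge1/(2j)>2\eta$.

By (1) and (2), this term contains no variable that is free in $R$. Its length in $Q$ is therefore at most $|V|<m$, which is (A). ■

## 5 The Learning Algorithm

The algorithm is assembled from smaller learners. A *learner on $Q$* maintains a DNF hypothesis whose terms are subcubes of $Q$. It is repeatedly handed points of $Q$ on which this hypothesis disagrees with $F$. It may ask membership queries, start other learners, or *fail*. Some learners may also *decline* a positive counterexample, which leaves their state unchanged. A learner is *safe* if no sequence of counterexamples makes it fail.

To *run* a learner means to adopt its hypothesis and pass counterexamples to it. Unless stated otherwise, the caller declines or fails when that learner does.

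The simplest learner is *Constant*$(Q)$. It starts with the empty disjunction, switches to the single term $Q$ on its first counterexample, and fails on its second. It is safe whenever $F$ is constant on $Q$.

The main learner is shown in Figure 1. It is meant to be safe when $\mathrm{size}(Q)\le\sigma$. It uses *List* (Section 5.1) to cut $Q$ into pieces, each of which is smaller or has no frequent variable. Pieces of the first kind are learned recursively, and pieces of the second kind by *Cover* (Section 5.2).

```
Learn(Q, σ):
  1. If σ < 2, run Constant(Q).
  2. Otherwise run List(Q, all literals, A), where A(P) runs
     Learn(P, (1-γ)σ) and, once that fails, runs Cover(P, σ).

Main algorithm:
  Start Learn({0,1}^n, (s+1)^j). Submit its hypothesis as an
  equivalence query and hand it the counterexample. Repeat until
  the hypothesis is confirmed.
```
*Figure 1: The main algorithm*

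### 5.1 Cutting a subcube into pieces

The learner *List* (Figure 2) searches for a decision list whose exits can all be handled by a given learner $A$. The exit literals come from a set $E$. We use two choices of $E$: all $2n$ literals, and the set $E_a$ of the $n$ literals false at an assignment $a$.

An *$E$-restriction* of a subcube is obtained by fixing some of its free variables, possibly none, with negations of literals in $E$. For the first choice of $E$ this allows any restriction. For $E_a$ it allows exactly freezing.

```
List(Q, E, A):
  1. Give level 1 to each literal of E on a free variable of Q.
  2. Sort these literals by level, breaking ties in a fixed way.
     Omit a literal if its negation comes earlier.
     Call the resulting sequence l_1, ..., l_p.
  3. For each i, start A on the piece
         P_i = Q ∧ ¬l_1 ∧ ... ∧ ¬l_(i-1) ∧ l_i.
     Start Constant on the one remaining point of Q.
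     The hypothesis is the disjunction of their hypotheses.
  4. Pass each counterexample to the learner whose piece contains it.
     Decline if that learner declines.
  5. When A(P_i) fails, raise the level of l_i by one. If the level
     now exceeds n+1, fail. Otherwise discard all the learners of
     Step 3 and return to Step 2.
```
*Figure 2: The learner List*

There are $O(n^2)$ returns to Step 2, so *List* directly starts $O(n^3)$ learners.

**Claim 6** *Let $\mathcal G$ be a family of subcubes, closed under $E$-restriction, on each of which $A$ is safe. Suppose that for every $E$-restriction $Q'$ of $Q$ other than a single point, some $\ell\in E$ on a free variable of $Q'$ has $Q'\wedge\ell\in\mathcal G$. Then List$(Q,E,A)$ is safe.*

**Proof:** Applying the assumption repeatedly gives literals $\ell_1^*,\dots,\ell_p^*\in E$, one for each free variable of $Q$, such that
$$P_i^*=Q\wedge\overline{\ell_1^*}\wedge\dots\wedge\overline{\ell_{i-1}^*}\wedge\ell_i^*\in\mathcal G\quad\text{for all } i.$$

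We show that the level of $\ell_i^*$ never exceeds $i$. At the first violation, $A$ fails on the piece $P$ of some $\ell_i^*$ whose level is $i$. Each $\ell_h^*$ with $h<i$ has a smaller level. Its variable therefore comes earlier in the list and is fixed in $P$.

If $E=E_a$, these variables are fixed by the literals $\overline{\ell_h^*}$, and $P$ is an $E$-restriction of $P_i^*$. If $E$ consists of all literals, let $h\le i$ be least such that $P$ satisfies $\ell_h^*$. Then $P$ is a restriction of $P_h^*$. In both cases $P\in\mathcal G$, contradicting the failure of $A$.

Thus every free variable always has a literal of level at most $n$. A literal can be raised only while it comes first among the literals of its variable. Hence no level exceeds $n+1$. ■

### 5.2 Subcubes with no frequent variable

The learner *Cover* (Figure 3) keeps some of its positive counterexamples as *anchors*. For each anchor $a$, a copy of *Explore* is responsible for the terms that $a$ satisfies.

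```
Cover(Q, σ):
  Keep a set of anchors, initially empty, with one learner
  Explore(Q, σ, a, m) for each anchor a. The hypothesis is the
  disjunction of their hypotheses. Fail if any of them fails.
  1. Pass a negative counterexample to one of these learners
     whose hypothesis accepts it.
  2. Offer a positive counterexample to them in turn, until one
     does not decline. If all decline, make it a new anchor.

Explore(Q, σ, a, d):
  1. Ask a membership query on a|Q. If it is negative, keep the
     empty hypothesis and decline every counterexample.
  2. Otherwise run Learn(Q, σ/2).
  3. Once that fails: if d = 0, fail. If d > 0, run List(Q, E_a, A),
     where A(P) = Explore(P, σ, a, d-1).
```
*Figure 3: The learners Cover and Explore*

*Cover* never declines, and consequently neither does *Learn*.

**Claim 7** *Cover has at most $s$ anchors.*

**Proof:** Suppose that the learner for anchor $a$ declines $y$. Then $y$ lies in a subcube $P$ with $F(a|_P)=0$. The point $a|_P$ agrees with $y$ on the fixed variables of $P$ and with $a$ on the free ones. A term satisfied by both $a$ and $y$ would be satisfied by $a|_P$, so there is no such term. Hence no two anchors satisfy a common term, while each anchor satisfies at least one. ■

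**Claim 8** *Assume that Learn$(P,\sigma/2)$ is safe whenever $\mathrm{size}(P)\le\sigma/2$. Then Cover$(Q,\sigma)$ is safe whenever $\mathrm{read}(Q)\le\sigma/(2m)$.*

**Proof:** Fix an anchor $a$ and define $\Psi$ with respect to it. Let $\mathcal G_d$ consist of the subcubes $P$ with $\mathrm{read}(P)\le\sigma/(2m)$ that satisfy
$$\mathrm{size}(P)\le\sigma/2\qquad\text{or}\qquad\Psi(P)<(1-\eta)^{-d}.$$
By Property 4, $\mathcal G_d$ is closed under freezing. Also $Q\in\mathcal G_m$, since $\Psi(Q)\le s<(1-\eta)^{-m}$. It suffices to prove, by induction on $d$, that *Explore*$(P,\sigma,a,d)$ is safe for every $P\in\mathcal G_d$.

If $F(a|_P)=0$ or $\mathrm{size}(P)\le\sigma/2$, then Step 3 is never reached. Otherwise Property 4 gives $1\le\Psi(P)<(1-\eta)^{-d}$, so $d\ge1$. We verify the assumption of Claim 6 for the family $\mathcal G_{d-1}$.

Let $P'$ be obtained from $P$ by freezing, with some variable still free. Then $a|_{P'}=a|_P$ is positive, so Lemma 5 applies to $P'$.

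- In case (A), Lemma 2 gives $\mathrm{size}(P')\le m\cdot\mathrm{read}(P')\le\sigma/2$. Any flip leads into $\mathcal G_{d-1}$.
- In case (B), some flip reduces $\Psi$ to at most $(1-\eta)\Psi(P')<(1-\eta)^{-(d-1)}$. That flip leads into $\mathcal G_{d-1}$.

By the induction hypothesis and Claim 6, the *List* of Step 3 is safe. ■

### 5.3 Final analysis

**Claim 9** *If $\mathrm{size}(Q)\le\sigma$, then Learn$(Q,\sigma)$ is safe.*

**Proof:** For $\sigma<2$, $F$ is constant on $Q$. Let $\sigma\ge2$, and assume inductively that the claim holds for $(1-\gamma)\sigma$ and for $\sigma/2$. Put
$$\mathcal G=\{P:\ \mathrm{size}(P)\le(1-\gamma)\sigma\ \text{ or }\ \mathrm{read}(P)\le2\gamma\sigma\}.$$
This family is closed under all restrictions. The learner $A$ of Figure 1 is safe on it, by the induction hypothesis and Claim 8, since $2\gamma\sigma=\sigma/(2m)$.

Let $Q'\subseteq Q$ have a free variable. If $Q'\in\mathcal G$, then fixing any free variable stays within $\mathcal G$. Otherwise some free variable occurs in more than $2\gamma\sigma$ alive groups, so one of its two literals, say $\ell$, occurs in more than $\gamma\sigma$ of them. None of those groups is alive in $Q'\wedge\overline\ell$. Since $\mathrm{size}(Q')$ is nonzero, it equals the number of groups alive in $Q'$, and so
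$$\mathrm{size}(Q'\wedge\overline\ell)\le\mathrm{size}(Q')-\gamma\sigma\le(1-\gamma)\sigma .$$
Claim 6 now applies. ■

**Claim 10** *For $\sigma\ge1$, a run of Learn$(Q,\sigma)$ starts at most $2\sigma^{O(m\log n)}$ learners in all, whether or not it fails.*

**Proof:** Let $N(\sigma)$ be the largest number started, directly or indirectly, counting *Learn* itself. For $\sigma<2$ we have $N(\sigma)\le2$.

An *Explore* with parameter $d$ starts at most one *Learn*$(\cdot,\sigma/2)$ and at most one *List*. That *List* starts $O(n^3)$ learners, each a *Constant* or an *Explore* with parameter $d-1$. So one anchor accounts for at most $n^{O(m)}N(\sigma/2)$ learners. By Claim 7, a *Cover* has at most $s\le n^m$ anchors. Hence, for an absolute constant $c$ and all $\sigma\ge2$,
$$N(\sigma)\le n^cN((1-\gamma)\sigma)+n^{cm}N(\sigma/2).$$

Let $b=4(c+1)m\log n$. Then $(1-\gamma)^b\le n^{-c-1}$ and $2^{-b}\le n^{-cm-1}$. Since $n\ge2$, induction gives $N(\sigma)\le2\sigma^b$. ■

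**Theorem 11** *There is a deterministic algorithm that exactly learns any satisfy-$j$ DNF formula with at most $s$ terms over $n$ variables in time $n^{O(j^2\log^3 s)}$. Every equivalence query is a DNF formula. Every membership query is within Hamming distance $\lceil8j\log^2 s\rceil$ of an earlier positive counterexample.*

**Proof:** The whole cube has size at most $(s+1)^j$, so by Claim 9 the algorithm of Figure 1 never fails. By Claim 10 it starts at most
$$N=2(s+1)^{O(jm\log n)}=n^{O(j^2\log^3 s)}$$
learners.

Every counterexample either creates an anchor, which starts a new learner, or is passed down to a *Constant*, which receives at most two. So there are at most $3N$ counterexamples, after which the hypothesis must be correct. Each term of the hypothesis belongs to a different *Constant*, so there are at most $N$ terms. Processing a counterexample and writing out the new hypothesis take time $\mathrm{poly}(n,N)$.

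Membership queries occur only in Step 1 of *Explore*. An anchor $a$ lies in the subcube of its *Cover*. The subcube $P$ of any *Explore* belonging to that anchor arises from it by freezing and by at most $m$ flips. Hence $a|_P$ differs from $a$ in at most $m$ bits. ■

Equivalence queries can be simulated by testing hypotheses on random examples [Ang88]. All counterexamples are then sample points, and we obtain the following.

**Corollary 12** *Under any distribution, $s$-term satisfy-$j$ DNF is PAC learnable with a DNF hypothesis, to error $\epsilon$ with confidence $1-\delta$, in time $n^{O(j^2\log^3 s)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$. The membership queries lie within distance $O(j\log^2 s)$ of the sample.*

## 6 Read-k Satisfy-j DNF for large k

Now suppose also that each variable occurs at most $k$ times in $F$, with $kj\ge2$. We reduce the learning of $F$ to applications of Theorem 11 on $\mathrm{poly}(kj)$ variables.

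A variable is *sensitive* at a positive assignment $a$ if changing it makes $F$ false. Such a variable occurs in every term that $a$ satisfies. We say that $a$ *captures* a term $t$ if $a$ satisfies $t$ and at most $4kj$ variables of $t$ are not sensitive at $a$. We use three results of [ABK+98], namely its Corollary 9, its Lemma 11, and the statement established in the proof of its Claim 15.

**Fact 13** *Every read-$k$ satisfy-$j$ formula has the following properties.*

1. *A negative assignment has at most $2kj$ positive neighbors.*
2. *For $h\ge1$, at most $kjh$ terms have length at most $h$.*
3. *Given a positive assignment $y$, a randomized procedure using membership queries lists positive assignments in time $\mathrm{poly}(n,j)$. With probability at least $2^{-j-1}$, one of them captures a term satisfied by $y$.*

Restrictions of $F$ are again read-$k$ and satisfy-$j$, so these facts apply to them too.

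**Lemma 14** *There is a bound $B=2^{O(j^2\log^4(kj))}$ and, for each positive assignment $a$, a randomized learner Stem$(a)$ on the whole cube with these properties.*

- *It never fails, and never declines a point that satisfies a term captured by $a$.*
- *Its hypothesis has at most $B$ terms. It starts, and handles each counterexample, in time $\mathrm{poly}(n)\cdot B$.*
- *However the counterexamples are chosen, the expected number that it does not decline is at most $B$.*

**Proof:** Let $Q$ fix the variables sensitive at $a$ to their values in $a$. Every term captured by $a$ lies inside $Q$, so the learner declines all points outside $Q$. Below, terms are those alive in $Q$, variables are free variables, and lengths are lengths in $Q$. For a sufficiently large absolute constant $c$, put
$$w=4kj,\qquad L=c(kj)^2,\qquad R=12k^3j^2L^2 .$$

*The learner.* It keeps a set $W$ of variables, initially empty, and works in rounds. At the start of a round it assigns each variable outside $W$, independently and uniformly, to one of the sets $D_0,\dots,D_w$. Let $a^{(i)}$ be $a$ with the bits in $D_i$ changed. Let $G_i$ be the formula on $W$ obtained from $F$ by fixing everything outside $W$ as in $a^{(i)}$.

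Each $G_i$ is satisfy-$j$ and has at most $k|W|+j$ terms. The learner starts the algorithm of Theorem 11 on each $G_i$, adding dummy variables if $|W|<2$. If $H_i$ is the current hypothesis for $G_i$, the learner's own hypothesis is $\bigvee_i(Q\wedge H_i)$. Write $y_W$ for the restriction of $y$ to $W$.

Given a positive counterexample $y\in Q$, it looks for an $i$ with $G_i(y_W)=1$ and passes $y_W$ to that copy of the algorithm. If there is no such $i$, it declines. This is permitted. If $y$ satisfies a term $t$ captured by $a$, then $t$ has at most $w$ variables, so some $D_i$ misses them all and $G_i(y_W)=1$.

Given a negative counterexample $y$, it chooses an $i$ with $H_i(y_W)=1$. If $G_i(y_W)=0$, it passes $y_W$ on. Otherwise, let $u$ be the positive point that agrees with $y$ on $W$ and with $a^{(i)}$ elsewhere. The learner moves $y$ towards $u$, one bit at a time, for as long as it can do so while keeping $y$ negative.

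Let $C$ be the set of variables on which $y$ and $u$ still differ. By Fact 13(1), $|C|\le2kj$. The set $C$ is disjoint from $W$ and meets every term satisfied by $u$. The learner adds $C$ to $W$ and ends the round. In the analysis we *charge* the round to one term satisfied by $u$.

Whenever $R+1$ rounds have ended since the start or the last reset, the learner resets $W$ to the empty set. So $|W|\le2kjR$ during every round.

*Resets require a bad round.* Call a round *bad* if some term has more than $L$ literals outside $W$, and some $a^{(i)}$ satisfies all of them. Suppose that $r$ rounds have ended since the start or the last reset, none of them bad, and that they were charged to $M$ distinct terms.

A charged term has at most $L$ variables outside $W$, and each charge moves at least one of them into $W$. Hence $r\le ML$ and $|W|\le2kjLM$. As $F$ is read-$k$, the total length of the charged terms is at most
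$$k|W|+LM\le3k^2jLM .$$
At least half of them therefore have length at most $6k^2jL$. Fact 13(2) gives $M\le12k^3j^2L$, and so $r\le R$. Thus a reset occurs only if one of the preceding $R+1$ rounds was bad.

*Bad rounds are rare.* Condition on everything that precedes a round. For a fixed $i$, each literal outside $W$ is true at $a^{(i)}$ with probability at most $1-1/(w+1)$, independently for different variables. By Fact 13(2), at most $kj(h+|W|)$ terms have exactly $h$ literals outside $W$. The round is therefore bad with probability at most
$$(w+1)\sum_{h>L}kj\,(h+2kjR)\,e^{-h/(w+1)}\le(ckj)^{O(1)}e^{-ckj/5}\le\frac1{2(R+1)},$$
provided that $c$ is large enough.

So from the start, or from any reset, another reset occurs with probability at most $1/2$. The expected number of rounds is at most $2(R+1)$. Each round runs $w+1$ copies of the algorithm of Theorem 11, on formulas with $\mathrm{poly}(kj)$ variables and terms. The stated bounds follow. ■

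**Theorem 15** *There is a randomized algorithm that, with probability at least $1-\delta$, exactly learns any read-$k$ satisfy-$j$ DNF formula from membership queries and DNF equivalence queries in time*
$$\mathrm{poly}(n)\cdot2^{O(j^2\log^4(kj))}\cdot\log(2/\delta).$$

**Proof:** Keep a collection of *Stem* learners, initially empty, and use the disjunction of their hypotheses. Distribute counterexamples among them as *Cover* does. When all of them decline a positive counterexample $y$, apply Fact 13(3) to $y$ and start *Stem*$(a)$ for every listed $a$.

By Lemma 14, such a $y$ satisfies no term captured so far. Each application of Fact 13(3) therefore captures a new term with probability at least $2^{-j-1}$. By Fact 13(2) there are at most $kjn$ terms, so the expected number of applications is at most $2^{j+1}kjn$.

Each application starts $\mathrm{poly}(n,j)$ learners. Conditioned on the past, each of these takes at most $B$ counterexamples in expectation. So the expected total number of counterexamples is at most some $T=\mathrm{poly}(n)\cdot2^{O(j^2\log^4(kj))}$.

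By Markov's inequality, with probability at least $1/2$ the hypothesis is confirmed within $2T$ counterexamples. Processing that many takes time $\mathrm{poly}(n,T,B)$. We stop at this point and start afresh, making at most $\lceil\log(1/\delta)\rceil$ attempts. ■

For constant $j$ the running time is polynomial whenever $k=2^{O(\log^{1/4}n)}$. For polylogarithmic $k$ it is polynomial whenever $j=O(\sqrt{\log n}/(\log\log n)^2)$. Taking $k=s$ gives time $\mathrm{poly}(n)\cdot2^{O(j^2\log^4 s)}$ for all $s$-term satisfy-$j$ formulas.

For small $k$ and larger $j$, the bound of [ABK+98] remains the better one. In particular, Theorem 15 does not reach the whole range $k+j=O(\log n)$ proposed there.

## 7 Bibliographic Remarks

Branching on a frequent literal, and testing the choice by a recursive call with a smaller budget, is the method of [EH89]. Lemma 2 adapts the counting argument used there for functions with small DNF and CNF. A similar argument for disjoint tautologies appears in [FHR+24]. The levels in *List* come from the on-line algorithms for nested differences and decision lists [HSW90, Sim95]. The test in Claim 7 is in the spirit of the monotone theory [Bsh95].

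Applying Turán-type bounds to conflicts among nearly satisfied terms is an idea of [ABK+98], where it relies on the read restriction. In Section 6, fixing the sensitive variables and suppressing long terms by randomization follow [BR95, ABK+98, ANPS25b].

The new ingredients are the potential $\Psi$, Lemma 5, and the recursion between formulas with few terms and formulas with no frequent variable.
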